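\documentclass{siamart220329}

\usepackage{amsfonts,amsmath,amssymb}
\newsiamremark{remark}{Remark}
\numberwithin{theorem}{section}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newcommand{\co}{{\rm co}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LK}{{\mathcal{L}_1(K)}}

\headers{Sharp entropy bounds for the weak CGA}{}
\title{Sharp entropy bounds for weak Chebyshev greedy algorithms in Bochner spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case error of the weak Chebyshev greedy algorithm, up to constants and for arbitrary thresholds, in the Bochner spaces $L_s(L_q)$, $1<s\leq2\leq q<\infty$, over dictionaries whose convex hulls have entropy numbers $O(n^{-\beta})$ with $\beta>1-1/q$. The thresholds enter through a Lorentz norm, which gives a necessary and sufficient condition for convergence. The same examples show that Li's entropy estimate, including its Banach--Mazur factor, is attained in $L_2(L_q)$ and, for each power of smoothness $s<2$, in a renorming of this space. For iterated Lebesgue spaces with arbitrary exponents in $(1,\infty)$, we find the optimal factor between the error and the entropy numbers up to logarithms. It depends on the order of integration.
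\end{abstract}

\begin{keywords}
Chebyshev greedy algorithm, metric entropy numbers, lower bounds, Banach--Mazur distance, Lorentz sequence space, mixed norm.
\end{keywords}

\begin{MSCcodes}
41A25, 41A46, 41A65, 46B20, 65J05
\end{MSCcodes}

\section{Introduction}
Many tasks in regression, signal processing and the training of shallow neural networks require approximating an element $f$ of a Banach space $X$ by a few members of a dictionary $K\subset X$. A standard method is the Chebyshev Greedy Algorithm (CGA) of Temlyakov \cite{Temlyakov2001}, known in Hilbert spaces as the Orthogonal Greedy Algorithm (OGA). Its $n$-th step maximizes a linear functional over $K$. As this search is expensive, the weak CGA asks only for a fraction $\alpha_n\in(0,1]$ of the maximum.

Write $p'=p/(p-1)$, and let the modulus of smoothness of $X$ be of power $s\in(1,2]$. For $f$ in the symmetric convex hull $\co(K)$, the iterates satisfy (see \cite{Temlyakov2001})
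\begin{equation}\label{classical}
\|f-f_n\|\leq C\big(1+\alpha_1^{s'}+\cdots+\alpha_n^{s'}\big)^{-\frac1{s'}}.
\end{equation}
Convergence is faster when the entropy numbers $\varepsilon_n(\co(K))$ are small. For the OGA this was proved, with matching examples, by Siegel and Xu \cite{SiegelXu2022}, see also \cite{LiSiegel2024}. In Banach spaces, Li \cite[Theorem 4.1]{Li2024} obtained
\begin{equation}\label{Li}
\|f-f_n\|\leq C(\alpha_1\cdots\alpha_n)^{-\frac1n}\,\delta_{X,n}\,n^{\frac1s-\frac12}\,\|f\|_\LK\,\varepsilon_n(\co(K)),
\end{equation}
where $\delta_{X,n}$ is the largest Banach--Mazur distance from an $n$-dimensional subspace of $X$ to $\ell_2^n$. He asked whether \eqref{Li} is sharp. The evidence so far has pointed against the factor $\delta_{X,n}$. It is not visible in the experiments of \cite{Li2024}, and the recent work \cite{Sobolev2026} replaces it by a logarithmic factor in $L_p$ and Sobolev spaces with $2<p<\infty$. The examples in \cite{Sobolev2026} rule out factors that tend to zero.

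In this paper we show that, as a theorem about Banach spaces, \eqref{Li} has the right dependence on both $\delta_{X,n}$ and $s$. Let $1<s\leq2\leq q<\infty$. We exhibit a space with smoothness of power $s$ and $\delta_{X,n}\asymp n^{\frac12-\frac1q}$, which for $s=2$ is $L_2(L_q)$ with its usual norm. For each $\beta>1-\frac1q$ it contains one dictionary and one target such that the CGA with $\alpha_n\equiv1$ satisfies
\begin{equation}\label{introsharp}
\|f-f_n\|\asymp\delta_{X,n}n^{\frac1s-\frac12}\varepsilon_n(\co(K)),\qquad\varepsilon_n(\co(K))\asymp n^{-\beta},\qquad n\geq1.
\end{equation}
These are exactly the values of $\beta$ for which \eqref{Li} gives a better rate than \eqref{classical}.

The geometric mean of the thresholds, on the other hand, can be improved, and our second result identifies its optimal replacement. Let $\alpha^*_{n,1}\geq\cdots\geq\alpha^*_{n,n}$ be the rearrangement of $\alpha_1,\ldots,\alpha_n$. In the spaces just mentioned and in $L_s(L_q)$, the worst error over $\|f\|_\LK\leq1$ and over dictionaries with entropy rate $\beta>1-\frac1q$ is of order
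\begin{equation}\label{introLorentz}
\Big(1+\sum_{m=1}^n\big(m^{\beta-1+\frac1q}\alpha^*_{n,m}\big)^{s'}\Big)^{-\frac1{s'}}
\end{equation}
for every threshold sequence. Consequently, the weak CGA converges for all such dictionaries if and only if $\{\alpha_n\}$ lies outside the Lorentz space $\ell_{r,s'}$ with $\frac1r=\beta-\frac1s+\frac1q$. For the weak OGA the condition is $\{\alpha_n\}\notin\ell_{1/\beta,2}$, in place of the classical condition $\{\alpha_n\}\notin\ell_2$ for general dictionaries (see \cite{Temlyakov2011}).

Our third result explains the difference between \eqref{introsharp} and \cite{Sobolev2026}. In the iterated space $L_{p_1}(L_{p_2}(\cdots L_{p_J}))$ with $1<p_i<\infty$, the optimal factor in front of $\varepsilon_n(\co(K))$ for $\alpha_n\equiv1$ is $n^\kappa$ up to logarithms, where
\begin{equation}\label{kappa}
\kappa=\max_{1\leq i\leq j\leq J+1}\Big(\frac1{p_i}-\frac1{p_j}\Big),\qquad p_{J+1}:=2.
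\end{equation}
For example, \eqref{Li} has the factor $n^{3/8}$ in both $L_4(L_8)$ and $L_8(L_4)$, whereas $\kappa=\frac18$ in the first space and $\kappa=0$ in the second.

Section \ref{secGA} recalls the algorithm and the Banach space facts that we need. Section \ref{secUpper} contains the error bound for general thresholds, and Section \ref{secLower} the examples proving \eqref{introsharp} and \eqref{introLorentz}. Mixed norms are treated in Section \ref{secMixed}.

\section{Greedy Algorithms in Banach Spaces}\label{secGA}
All spaces are real. As in \cite{Li2024}, a dictionary is a compact set $K\subset X$, not necessarily normalized, and $\co(K)$ is its closed symmetric convex hull. For $n\geq0$, $\varepsilon_n(\co(K))$ is the infimum of all $\varepsilon$ such that $2^n$ balls of radius $\varepsilon$ cover $\co(K)$. We set
\[
\|f\|_\LK:=\inf\Big\{\sum_i|c_i|: f=\sum_ic_ig_i,~g_i\in K\Big\}.
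\]
The constants $c,C>0$, and those implied by $\asymp$, may depend on the space and on the exponents, but never on $n$ or the thresholds.

\subsection{Smoothness and Type}
We assume that for some $s\in(1,2]$,
\begin{equation}\label{smooth}
\rho_X(t):=\sup_{\|x\|=1,\|y\|=t}\frac{\|x+y\|+\|x-y\|}2-1\leq C_Xt^s,\qquad t>0.
\end{equation}
Then each $x\neq0$ has a unique peak functional $F_x\in X'$, defined by $\|F_x\|=1$ and $F_x(x)=\|x\|$.

Let $\xi_k$ be independent standard Gaussian variables. We use three facts about finite Gaussian sums $\sum\xi_ky_k$ in a Banach space $Y$ (see \cite[Chapters 6 and 7]{HNVW2017}). All moments of their norms are equivalent. The contraction principle gives $\E\|\sum\xi_kc_ky_k\|\leq\max|c_k|\,\E\|\sum\xi_ky_k\|$. If $Y$ has type $p\in[1,2]$, then independent Gaussian sums $S_j$ satisfy
\begin{equation}\label{type}
\E\Big\|\sum_jS_j\Big\|\leq C\Big(\sum_j(\E\|S_j\|)^p\Big)^{\frac1p}.
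\end{equation}

Lebesgue spaces are taken over $(0,1)$ unless stated otherwise. Let $s$ and $q$ be the smallest and the largest of the numbers $p_1,\ldots,p_J,2$, where $1<p_i<\infty$. Then $L_{p_1}(\cdots L_{p_J})$ is strictly convex and satisfies \eqref{smooth} (see \cite{Figiel1976}), and its dual $L_{p_1'}(\cdots L_{p_J'})$ has type $q'$ (see \cite{HNVW2017}).

\subsection{Chebyshev Greedy Algorithm}
The method of \cite{Temlyakov2001} is stated in Algorithm \ref{CGA}. A \emph{realization} is any sequence of choices that it permits. If a residual vanishes, all later residuals are taken to be zero.

\begin{algorithm}[thp]
\caption{Weak Chebyshev Greedy Algorithm}\label{CGA}
Input: a dictionary $K$, a target $f\in X$, and thresholds $\{\alpha_n\}\subset(0,1]$;

Initialization: $f_0=0$, $r_0=f$, $X_0=\{0\}$;

\textbf{For} $n=1,2,\ldots$

$\qquad$Step 1: choose $g_n\in K$ with $|F_{r_{n-1}}(g_n)|\geq\alpha_n\max_{g\in K}|F_{r_{n-1}}(g)|$;

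$\qquad$Step 2: let $f_n$ be a best approximation to $f$ from $X_n={\rm span}\{g_1,\ldots,g_n\}$;

$\qquad$Step 3: set $r_n=f-f_n$;

\textbf{EndFor}
\end{algorithm}

By \cite[Lemma 2.1]{Temlyakov2001}, $F_{r_n}$ vanishes on $X_n$. Hence
\begin{equation}\label{orth}
F_{r_n}(r_k)=\|r_n\|\quad(0\leq k\leq n),\qquad\|f\|_\LK\,|F_{r_{n-1}}(g_n)|\geq\alpha_n\|r_{n-1}\|.
\end{equation}

Let $\mathcal{K}_\beta$ be the class of dictionaries with $\varepsilon_m(\co(K))\leq(m+1)^{-\beta}$ for all $m\geq0$. The case $m=0$ shows that they lie in the unit ball. For given thresholds, the worst-case error is
\[
\mathcal{E}_n(X,\beta):=\sup\big\{\|f-f_n\|: K\in\mathcal{K}_\beta,~\|f\|_\LK\leq1,~\text{all realizations}\big\}.
\]
We shall compare it with the reciprocal of
\[
W_n(\gamma,s):=\Big(1+\sum_{m=1}^n\big(m^\gamma\alpha^*_{n,m}\big)^{s'}\Big)^{\frac1{s'}},\qquad\gamma>0.
\]
These numbers increase to a limit $W_\infty(\gamma,s)$. It is finite exactly when $\alpha_n\to0$ and the nonincreasing rearrangement $\{\alpha^*_{\infty,m}\}$ of the whole sequence satisfies $\sum_m(m^\gamma\alpha_{\infty,m}^*)^{s'}<\infty$. This is the definition of $\{\alpha_n\}\in\ell_{r,s'}$ with $\frac1r=\gamma+\frac1{s'}$.

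\section{Convergence of the Weak CGA}\label{secUpper}
We begin with a variant of the volume comparison of Li and Siegel \cite{LiSiegel2024}.

\begin{lemma}\label{detlemma}
For $v_1,\ldots,v_m\in K$ and $G_1,\ldots,G_m\in X'$, we have
\[
\big|\det(G_i(v_j))\big|^{\frac1m}\leq C\varepsilon_m(\co(K))\,\E\Big\|\sum_{i=1}^m\xi_iG_i\Big\|.
\]
\end{lemma}
\begin{proof}
Let $G=(G_1,\ldots,G_m):X\to\mathbb{R}^m$ and let $B_X$ be the unit ball. The set $G(\co(K))$ contains a cross-polytope of volume $2^m|\det(G_i(v_j))|/m!$. For $\varepsilon>\varepsilon_m(\co(K))$ it is covered by $2^m$ translates of $\varepsilon G(B_X)$, so $|\det(G_i(v_j))|\leq m!\,\varepsilon^m{\rm vol}\,G(B_X)$. Urysohn's inequality (see \cite[Chapter 1]{Pisier1989}) states that $({\rm vol}\,D)^{1/m}\leq Cm^{-1}\E\sup_{u\in D}\sum\xi_iu_i$ for bounded convex $D\subset\mathbb{R}^m$. We apply it to $D=G(B_X)$.
\end{proof}

Let $\omega_m$ be positive numbers such that
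\begin{equation}\label{omega}
\Big(\prod_{k=1}^m{\rm dist}\big(v_k,{\rm span}\{v_1,\ldots,v_{k-1}\}\big)\Big)^{\frac1m}\leq\omega_m\quad\text{for all }v_1,\ldots,v_m\in K.
\end{equation}
By \cite[Lemma 3.1]{LiSiegel2024}, one may take $\omega_m=C\delta_{X,m}\sqrt m\,\varepsilon_m(\co(K))$. If $X'$ has type $q'$, one may also take $\omega_m=Cm^{1/q'}\varepsilon_m(\co(K))$. Indeed, it suffices to use Lemma \ref{detlemma} and \eqref{type} with unit functionals $G_k$ that vanish on $v_1,\ldots,v_{k-1}$ and whose values at $v_k$ are the distances in \eqref{omega}.

\begin{theorem}\label{upperthm}
Assume \eqref{smooth} and \eqref{omega}. For every $h$ with $\|h\|_\LK<\infty$, Algorithm \ref{CGA} satisfies
\[
\|f-f_n\|\leq\max\bigg\{2\|f-h\|,~C\|h\|_\LK\Big(\sum_{m=1}^n\big(\alpha^*_{n,m}/\omega_m\big)^{s'}\Big)^{-\frac1{s'}}\bigg\}.
\]
\end{theorem}
\begin{proof}
The one-step estimate is that of \cite{Temlyakov2001,Li2024}. Put $R_k=\|r_k\|$, $M=\|h\|_\LK$ and $d_k={\rm dist}(g_k,X_{k-1})$, and suppose that $R_n>2\|f-h\|$. For $k\leq n$ and $F=F_{r_{k-1}}$, we have $F(h)\geq R_{k-1}/2$ by \eqref{orth}. Therefore $|F(g_k)|\geq\alpha_kR_{k-1}/(2M)$. Since $F$ vanishes on $X_{k-1}$, we have $d_k>0$, and there is a unit vector $\phi\in X_k$ with
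\[
F(\phi)=\frac{|F(g_k)|}{d_k}\geq\frac{\alpha_kR_{k-1}}{2Md_k}.
\]
For $\lambda>0$, \eqref{smooth} and $\|r_{k-1}+\lambda R_{k-1}\phi\|\geq R_{k-1}(1+\lambda F(\phi))$ give
\[
R_k\leq\|r_{k-1}-\lambda R_{k-1}\phi\|\leq R_{k-1}\big(1-\lambda F(\phi)+2C_X\lambda^s\big).
\]
With $\lambda^{s-1}=F(\phi)/(4C_X)$ we obtain $R_k\leq R_{k-1}(1-cF(\phi)^{s'})$, and thus $R_k^{-s'}\geq R_{k-1}^{-s'}(1+cF(\phi)^{s'})$. Summation yields
\begin{equation}\label{sumdk}
R_n^{-s'}\geq cM^{-s'}\sum_{k=1}^n(\alpha_k/d_k)^{s'}.
\end{equation}

Let $d_1^*\geq\cdots\geq d_n^*$ be the rearrangement of the $d_k$. We apply \eqref{omega} to the $m$ elements $g_k$ with the largest $d_k$, kept in their original order. Deleting the other elements can only increase the distances, so $d_m^*\leq\omega_m$. By the rearrangement inequality, the sum in \eqref{sumdk} is at least $\sum_m(\alpha^*_{n,m}/d_m^*)^{s'}$, and the result follows.
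\end{proof}

\begin{corollary}\label{uppercor}
Assume \eqref{smooth}, and let $2\leq q<\infty$ and $\gamma=\beta-\frac1{q'}>0$. Suppose that $X'$ has type $q'$ or that $\delta_{X,m}\leq Cm^{\frac12-\frac1q}$ for all $m$. Then for $K\in\mathcal{K}_\beta$,
\[
\|f-f_n\|\leq C\inf_h\big(\|f-h\|+W_n(\gamma,s)^{-1}\|h\|_\LK\big).
\]
In particular, $\mathcal{E}_n(X,\beta)\leq C/W_n(\gamma,s)$.
\end{corollary}
\begin{proof}
Combine Theorem \ref{upperthm} for $\omega_m=Cm^{-\gamma}$ with the trivial bound $\|f-f_n\|\leq\|f\|\leq\|f-h\|+\|h\|_\LK$.
\end{proof}

\section{Sharpness of the Error Bounds}\label{secLower}
Our examples are built from a curve on the unit sphere whose peak functionals act on it exactly as they would in a Hilbert space. The CGA can then be computed explicitly, while the entropy of the dictionary is governed by the non-Hilbertian norm.

\subsection{A Curve of Residuals}
Fix $1<a\leq b<\infty$ and the probability measure $d\mu=\sqrt{2/\pi}\,e^{-w^2/2}dw$ on $(0,\infty)$. Let $Z$ be a Banach lattice of measurable functions on $(0,\infty)$ such that
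\begin{equation}\label{Zcond}
\|1\|_Z=1,\qquad\int|h|\,d\mu\leq\|h\|_Z,\qquad\|\min\{1,\tau/w\}\|_Z\leq C\tau^{\frac1a}\quad(\tau>0).
\end{equation}
We denote by $Z(L_b)$ the space of functions $z(w,y)$ on $(0,\infty)\times\mathbb{R}$ with the norm $\big\|\,\|z(w,\cdot)\|_{L_b(\mathbb{R})}\big\|_Z$, and assume that it is smooth and strictly convex. The main example is $Z=L_a(\mu)$. It satisfies \eqref{Zcond} because $\int_0^\infty\min\{1,\tau/w\}^adw=a'\tau$, and in this case $Z(L_b)$ is isometric to $L_a(L_b)$.

Let $\psi$ be the positive multiple of $e^{-b'y^2/2}$ with $\|\psi\|_{L_b(\mathbb{R})}=1$. For $t\geq0$ and $\tau>0$, define
\[
x_t(w,y):=w^{-\frac1b}\psi\Big(\frac{y-t}w\Big),\qquad v_{t,\tau}:=\frac{x_t-e^{-\tau}x_{t+\tau}}{1-e^{-2\tau}}.
\]
Superposing translated bumps of all widths is the idea behind Assouad's embedding of snowflakes \cite{Assouad1983}. The Gaussian profile and the measure $\mu$ are chosen to produce the covariance of the Ornstein--Uhlenbeck process.

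\begin{lemma}\label{curvelemma}
The vectors $x_t$ have norm one in $Z(L_b)$, and their peak functionals $F_t$ satisfy $F_t(x_u)=e^{-|t-u|}$. Consequently,
\begin{equation}\label{Fv}
F_u(v_{t,\tau})=e^{u-t}\quad(u\leq t),\qquad F_u(v_{t,\tau})=0\quad(u\geq t+\tau).
\end{equation}
\end{lemma}
\begin{proof}
Each $x_t(w,\cdot)$ has norm one in $L_b(\mathbb{R})$. By H\"older's inequality and \eqref{Zcond}, $\|x_t\|=1$ and $F_t(z)=\iint x_t^{b-1}z\,dy\,d\mu$. The identity $(b-1)y^2+(y+h)^2=b(y+h/b)^2+h^2/b'$ gives $\int\psi(y)^{b-1}\psi(y+h)dy=e^{-h^2/2}$. Hence, by the classical subordination formula,
\[
F_t(x_u)=\sqrt{\frac2\pi}\int_0^\infty\exp\Big(-\frac{(t-u)^2}{2w^2}-\frac{w^2}2\Big)dw=e^{-|t-u|}.
\]
Substituting this into the definition of $v_{t,\tau}$ proves \eqref{Fv}.
\end{proof}

The next lemma separates the roles of the two exponents. The outer one controls the size of the increments, and the inner one controls how they add up.

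\begin{lemma}\label{normlemma}
For $t_1<\cdots<t_N$, $\tau>0$, $\bar\tau=\min\{1,\tau\}$ and real $c_k$, we have
\[
\Big\|\sum_{k=1}^Nc_kv_{t_k,\tau}\Big\|\leq C\bar\tau^{-\frac1{a'}}\Big(\sum_{k=1}^N|c_k|\Big)^{\frac1b}\max_{j\leq N}\Big|\sum_{k=1}^jc_k\Big|^{\frac1{b'}}.
\]
\end{lemma}
\begin{proof}
Fix $w$ and put $\chi=\psi-e^{-\tau}\psi(\cdot-\tau/w)$. Then
\[
\|\chi\|_{L_1(\mathbb{R})}+\|\chi'\|_{L_1(\mathbb{R})}\leq C\eta(w),\qquad\eta(w):=\min\{1,\tau/w\}+\bar\tau.
\]
After rescaling $y$, the $L_b(\mathbb{R})$ norm of $(1-e^{-2\tau})\sum c_kv_{t_k,\tau}(w,\cdot)$ equals that of $z=\sum c_k\chi(\cdot-t_k/w)$. The triangle inequality and summation by parts give, respectively,
\[
\|z\|_{L_1}\leq\|\chi\|_{L_1}\sum_k|c_k|,\qquad\|z\|_{L_\infty}\leq\|\chi'\|_{L_1}\max_j\Big|\sum_{k\leq j}c_k\Big|.
\]
Now use $\|z\|_{L_b}\leq\|z\|_{L_1}^{1/b}\|z\|_{L_\infty}^{1/b'}$ and take the norm in $Z$. The claim follows from $\|\eta\|_Z\leq C\bar\tau^{1/a}$ and $1-e^{-2\tau}\geq c\bar\tau$.
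\end{proof}

\subsection{Lower Bounds of the Weak CGA}
We now turn the curve into a dictionary. In the next lemma, $k$ ranges over $\{1,\ldots,n\}$ or over all positive integers.

\begin{lemma}\label{dictlemma}
Let $\gamma=\beta-\frac1{b'}>0$. Partition the indices $k$ into sets $S_0,S_1,\ldots$ with $|S_i|\leq2^i$. Given $\tau_i>0$ and $0<R_0\leq1$, put
\[
t_0=0,\qquad t_k=t_{k-1}+\tau_i\quad(k\in S_i),\qquad R_k=R_0e^{-t_k}.
\]
Suppose that
\begin{equation}\label{blockcond}
\alpha_kR_{k-1}\leq C_02^{-\gamma i}\bar\tau_i^{1/a'},\qquad k\in S_i.
\end{equation}
Then there are $K\in\mathcal{K}_\beta$ in $Z(L_b)$, $f\in K$ and a realization with $\|f-f_k\|=cR_k$ for all $k$. The constant $c$ depends only on $a,b,\beta,Z$ and $C_0$. If $\alpha_k\equiv1$, these steps of the algorithm are uniquely determined.
\end{lemma}
\begin{proof}
Define
\[
f=R_0x_0,\qquad g_k=2\alpha_kR_{k-1}v_{t_{k-1},\tau_i}\quad(k\in S_i),\qquad K=\{0,f\}\cup\{g_k\}.
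\]
By Lemma \ref{normlemma} and \eqref{blockcond}, $\|g_k\|\leq C2^{-\gamma i}$ for $k\in S_i$, so $K$ is compact.

We first show that the algorithm may select $g_1,g_2,\ldots$ in turn, with residuals $r_k=R_kx_{t_k}$. Suppose that $r_{k-1}$ has this form, so that its peak functional is $F=F_{t_{k-1}}$. Lemma \ref{curvelemma} gives
\[
F(f)=R_{k-1},\qquad F(g_j)=0\quad(j<k),\qquad F(g_j)=\frac{2\alpha_jR_{j-1}^2}{R_{k-1}}\quad(j\geq k).
\]
Thus $F(g_k)=2\alpha_kR_{k-1}$, while $|F(g)|<2R_{k-1}$ for all other $g\in K$. So $g_k$ is an admissible choice, and it is the only one when $\alpha_k=1$. Each $g_j$ is a positive multiple of $R_{j-1}x_{t_{j-1}}-R_jx_{t_j}$, whence $f-R_kx_{t_k}\in X_k$. Since $F_{t_k}$ vanishes on $X_k$, this element is a best approximation to $f$. It is unique by strict convexity, which completes the induction.

Next we estimate the entropy. Let $M>0$ and $\sum_{k\in S_i}|c_k|\leq1$. We round the partial sums of the positive parts of the $c_k$ down to multiples of $1/M$, do the same for the negative parts, and take differences. This gives integers $n_k$ with $\sum|n_k|\leq M$ such that all partial sums of $c_k-n_k/M$ are at most $1/M$ in modulus. By Lemma \ref{normlemma},
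\[
\bar\tau_i^{1/a'}\Big\|\sum_{k\in S_i}\Big(c_k-\frac{n_k}M\Big)v_{t_{k-1},\tau_i}\Big\|\leq CM^{-\frac1{b'}}.
\]
In view of \eqref{blockcond}, $\co\{g_k:k\in S_i\}$ has a net of radius $C2^{-\gamma i}M^{-1/b'}$ with at most $\binom{2^{i+1}+\lfloor M\rfloor}{\lfloor M\rfloor}$ points. The logarithm of this number is at most
\[
C\min\big\{2^i\log(2+M/2^i),~M\log(2+2^i/M)\big\}.
\]
We distribute the accuracy among the blocks as is customary for diagonal operators (cf.~\cite{Carl1981,LiSiegel2024}). For an integer $l\geq0$, the choices and the resulting bounds, up to constants, are
\[
\begin{array}{c|c|c|c}
&M&\text{radius}&\log(\text{cardinality})\\ \hline
i\leq l&2^l2^{(\gamma b'+1)(l-i)}&2^{-\beta l}2^{-(l-i)/b'}&2^i(l-i+1)\\
i>l&2^l2^{-\gamma b'(i-l)/2}&2^{-\beta l}2^{-\gamma(i-l)/2}&2^l2^{-\gamma b'(i-l)/2}(i-l)
\end{array}
\]
For $M<1$ the net is $\{0\}$, so only finitely many blocks contribute points. We add these nets and round the coefficient of $f$ to a multiple of $2^{-\beta l}$. The result is a net for $\co(K)$ of radius $C2^{-\beta l}$ with at most $\exp(C2^l)$ points. Hence $\varepsilon_m(\co(K))\leq C_1(m+1)^{-\beta}$ for all $m\geq0$. Dividing $K$ and $f$ by $C_1$ does not change the selections and completes the proof.
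\end{proof}

\begin{theorem}\label{lowerthm}
Let $X=Z(L_b)$ be as above, for instance $X=L_a(L_b)$, and let $\gamma=\beta-\frac1{b'}>0$. For every threshold sequence the following statements hold.

(1) $\mathcal{E}_n(X,\beta)\geq c/W_n(\gamma,a)$ for all $n$.

(2) If $W_\infty(\gamma,a)<\infty$, there are $K\in\mathcal{K}_\beta$, $f\in K$ and a realization such that $\|f-f_n\|\geq c/W_\infty(\gamma,a)$ for all $n$.

(3) If $\{\alpha_n\}$ is nonincreasing, there are $K\in\mathcal{K}_\beta$, $f\in K$ and a realization such that $\|f-f_n\|\geq c/W_n(\gamma,a)$ for all $n$. For $\alpha_n\equiv1$ it is the only realization, and
\[
\|f-f_n\|\geq cn^{\frac1a-\frac1b-\beta},\qquad n\geq1.
\]
\end{theorem}
\begin{proof}
For (1) fix $n$, and for (2) take $n=\infty$. Put $A_i=(2^{\gamma i}\alpha^*_{n,2^i})^{a'}$. Comparing $2^iA_i$ with the terms $2^{i-1}<m\leq2^i$ in the definition of $W_n$ gives
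\begin{equation}\label{condense}
T:=1+\sum_{2^i\leq n}2^iA_i\leq CW_n(\gamma,a)^{a'}.
\end{equation}
Let $S_i$ consist of the indices $k$ for which $\alpha_k$ occupies a position in $[2^i,2^{i+1})$ in the rearrangement. Choose $\tau_i=A_i/T\leq1$ and $R_0=T^{-1/a'}$. For $k\in S_i$ we have $\alpha_kR_{k-1}\leq2^{-\gamma i}A_i^{1/a'}R_0=2^{-\gamma i}\tau_i^{1/a'}$, which is \eqref{blockcond}. Moreover $t_k\leq\sum_i2^i\tau_i\leq1$, so $R_k\geq R_0/e$. Lemma \ref{dictlemma} and \eqref{condense} prove (1) and (2).

For (3), let $S_i=\{2^i,\ldots,2^{i+1}-1\}$, $A_i=(2^{\gamma i}\alpha_{2^i})^{a'}$, $R_0=T_{-1}=1$, and
\[
T_i=1+\sum_{j=0}^i2^jA_j,\qquad\tau_i=\frac1{a'2^i}\ln\frac{T_i}{T_{i-1}}.
\]
Since $A_0\leq1$ and $A_i\leq2^{\gamma a'}A_{i-1}$, we have $T_i\leq CT_{i-1}$. The inequality $\ln u\geq1-1/u$ shows that $\bar\tau_i\geq A_i/(a'T_i)$. For $k\in S_i$,
\[
T_i^{-1/a'}\leq R_k\leq R_{k-1}\leq T_{i-1}^{-1/a'}.
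\]
Therefore $\alpha_kR_{k-1}\leq C2^{-\gamma i}(A_i/T_i)^{1/a'}$, which gives \eqref{blockcond}. By \eqref{condense} with $n=k$, we also have $R_k\geq c/W_k(\gamma,a)$, and Lemma \ref{dictlemma} applies. Finally, for $\alpha_n\equiv1$ we have $W_n(\gamma,a)\asymp n^{\gamma+1/a'}=n^{\beta-1/a+1/b}$.
\end{proof}

\subsection{Extremal Spaces}
To test \eqref{Li} for all $s$, we need spaces in which the smoothness and the Banach--Mazur distances are prescribed independently. The space $L_s(L_q)$ does not always serve this purpose, since it contains $\ell_s^n$.

\begin{lemma}\label{spacelemma}
Let $1<s\leq2\leq q<\infty$. There is a strictly convex space $X_{s,q}=Z(L_q)$, isomorphic to $L_2(L_q)$, such that \eqref{smooth} holds and $Z$ satisfies \eqref{Zcond} with $a=s$. It has $\delta_{X,n}\asymp n^{\frac12-\frac1q}$. For $s=2$ it is isometric to $L_2(L_q)$.
\end{lemma}
\begin{proof}
A space of type $2$ and cotype $q$ has $\delta_{X,n}\leq Cn^{1/2-1/q}$ (see \cite{TJ1989}), and the distance from $\ell_q^n$ to $\ell_2^n$ is $n^{1/2-1/q}$. This gives the order of $\delta_{X,n}$ in any space isomorphic to $L_2(L_q)$. For $s=2$ we take $Z=L_2(\mu)$.

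Let $s<2$, $\sigma=\frac2s-1\in(0,1)$ and $\varphi(u)=\sqrt{1+u^2}-1$. Write $|z|_w=\|z(w,\cdot)\|_{L_q(\mathbb{R})}$ and define
\begin{gather*}
\|z\|_*^2=\int|z|_w^2\min\{1,w\}^\sigma d\mu,\qquad\Phi(w,u)=\frac{\varphi(u)+w^\sigma u^2}{\varphi'(1)+2w^\sigma},\\
\Theta(z)=\int\Phi(w,|z|_w)\,d\mu,\qquad\Theta_0=\int\Phi(w,1)\,d\mu.
\end{gather*}
The space with norm $\|\cdot\|_*$ is isometric to $L_2(L_q)$. The function $\Theta$ is even and strictly convex. Since $\varphi(u)\leq u$ and $\sigma<1$, it satisfies $c\|z\|_*^2\leq\Theta(z)\leq C(\|z\|_*+\|z\|_*^2)$. Thus $\Theta$ is continuous, and $\{\Theta\leq\Theta_0\}$ is the unit ball of an equivalent strictly convex norm $\|\cdot\|$. This defines $X_{s,q}=Z(L_q)$, where the unit ball of $Z$ is $\{h:\int\Phi(w,|h|)d\mu\leq\Theta_0\}$.

Clearly $\|1\|_Z=1$. As $\partial_u\Phi(w,1)=1$, convexity gives $\Phi(w,|h|)\geq\Phi(w,1)+|h|-1$, so $\int|h|d\mu\leq1$ on the unit ball of $Z$. The last condition in \eqref{Zcond} follows from $\int_0^\infty\min\{1,\tau/w\}^2w^\sigma dw=C\tau^{2/s}$.

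It remains to prove \eqref{smooth}. In $L_q$ one has $\|u+v\|^2+\|u-v\|^2\leq2\|u\|^2+2(q-1)\|v\|^2$ (see \cite{BCL1994}). Together with the concavity of the square root, this yields
\[
\Theta(z+h)+\Theta(z-h)-2\Theta(z)\leq C\|h\|_*^2+C\int\min\{|h|_w,|h|_w^2\}\,d\mu.
\]
Let $0<\|h\|_*\leq1$ and split the integral at $w=\tau:=\|h\|_*^s$. By the Cauchy--Schwarz inequality, it is at most $C\tau^{(1-\sigma)/2}\|h\|_*+\tau^{-\sigma}\|h\|_*^2\leq C\|h\|_*^s$. Hence
\begin{equation}\label{second}
\Theta(z+h)+\Theta(z-h)-2\Theta(z)\leq C\|h\|^s\quad\text{for }\|h\|_*\leq1.
\end{equation}
Now let $\|z\|=1$ and let $G$ be a subgradient of $\Theta$ at $z$. Then $G(z)\geq\Theta_0$, and $F=G/G(z)$ is a peak functional of $z$. If $h$ is small and $F(h)=0$, then $\Theta(z-h)\geq\Theta_0$. So \eqref{second} gives $\Theta(z+h)\leq\Theta_0+C\|h\|^s$, and $\|z+h\|\leq1+C\|h\|^s$ by convexity. For a general small $h$, we apply this to $\pm(h-F(h)z)/(1\pm F(h))$ and obtain $\|z\pm h\|\leq1\pm F(h)+C\|h\|^s$. This proves \eqref{smooth} for small $t$. For the remaining $t$ it follows from $\rho_X(t)\leq t$.
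\end{proof}

We can now answer the question raised in \cite{Li2024}.

\begin{corollary}\label{sharpcor}
Let $1<s\leq2\leq q<\infty$, $\beta>1-\frac1q$ and $X=X_{s,q}$. There are a compact $K\subset X$ and $f\in K$ such that the CGA with $\alpha_n\equiv1$ has a unique realization, and this realization satisfies \eqref{introsharp}.
\end{corollary}
\begin{proof}
Theorem \ref{lowerthm}(3) with $(a,b)=(s,q)$, the estimate \eqref{Li} and $K\in\mathcal{K}_\beta$ give
\[
cn^{\frac1s-\frac1q-\beta}\leq\|f-f_n\|\leq C\delta_{X,n}n^{\frac1s-\frac12}\varepsilon_n(\co(K))\leq Cn^{\frac1s-\frac1q-\beta}.
\]
All these quantities are therefore of the same order.
\end{proof}

\begin{corollary}\label{Lorentzcor}
Let $1<s\leq2\leq q<\infty$ and $\gamma=\beta-1+\frac1q>0$, and let $X$ be $L_s(L_q)$ or $X_{s,q}$. For every threshold sequence and every $n$,
\[
\mathcal{E}_n(X,\beta)\asymp W_n(\gamma,s)^{-1}.
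\]
Moreover, $f_n\to f$ for all $K\in\mathcal{K}_\beta$, all $f\in\overline{\rm span}\,K$ and all realizations if and only if $\{\alpha_n\}\notin\ell_{r,s'}$, where $\frac1r=\beta-\frac1s+\frac1q$.
\end{corollary}
\begin{proof}
The first claim combines Corollary \ref{uppercor} and Theorem \ref{lowerthm}(1). If $W_n(\gamma,s)\to\infty$, then Corollary \ref{uppercor} gives $\limsup_n\|f-f_n\|\leq C\|f-h\|$ for every $h\in{\rm span}\,K$, so $f_n\to f$. Otherwise Theorem \ref{lowerthm}(2) provides a realization that does not converge to $f$.
\end{proof}

For instance, let $\alpha_n=n^{-\nu}$ with $\nu\geq0$. Then $\mathcal{E}_n$ is of order $n^{\nu-1/r}$ for $\nu<\frac1r$, of order $(\log(n+1))^{-1/s'}$ for $\nu=\frac1r$, and of order one for $\nu>\frac1r$. In the critical case neither \eqref{classical} nor \eqref{Li} implies convergence. If instead $\alpha_n=1$ for even $n$ and $\alpha_n=n^{-\nu}$ for odd $n$, then $\mathcal{E}_n\asymp n^{-1/r}$, and \eqref{Li} overestimates this by $n^{\nu/2}$.

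\begin{remark}
The extension of \eqref{Li} to interpolation spaces \cite[Corollary 4.2]{Li2024} is sharp as well. Let $0<\theta<1$ and $\|f\|_\theta=\sup_{u>0}u^{-\theta}\inf_h(\|f-h\|+u\|h\|_\LK)$. In the setting of Corollary \ref{Lorentzcor}, Corollary \ref{uppercor} gives $\|f-f_n\|\leq C\|f\|_\theta W_n(\gamma,s)^{-\theta}$, and this rate is attained whenever the thresholds are nonincreasing.

To see this, take $\tau_i,t_k,R_k$ from the proof of Theorem \ref{lowerthm}(3). Let $f=x_0$, and let $K$ consist of $0$ and
\[
g_k=2\alpha_kR_{k-1}v_{\theta t_{k-1},\theta\tau_i}\quad(k\in S_i),\qquad h_j=e^{-(1-\theta)j}\big(x_0-e^{-\theta j}x_{\theta j}\big)\quad(j\geq1).
\]
Lemma \ref{curvelemma} gives $F_{\theta t}(h_j)=0$ for $j\leq t$ and $0\leq F_{\theta t}(h_j)\leq e^{-t}$ for $j>t$. So the induction in Lemma \ref{dictlemma} goes through with $r_k=R_k^\theta x_{\theta t_k}$. Since $\|h_j\|$ decays geometrically, $\co\{h_j\}$ has a $2^{-\beta l}$-net with $\exp(C(l+1)^2)$ points, and the entropy bound is preserved. Finally, approximating $f$ by $e^{(1-\theta)j}h_j$ for $u\asymp e^{-j}$ shows that $\|f\|_\theta\leq C$.
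\end{remark}

\section{Convergence of the CGA in Mixed Norms}\label{secMixed}
In this section $X=L_{p_1}(\cdots L_{p_J})$ with $1<p_i<\infty$, and $\kappa$ is given by \eqref{kappa}. For $J=0$ we set $X=\mathbb{R}$ and $\kappa=0$. We shall apply Lemma \ref{detlemma} to differences of peak functionals. For arbitrary unit vectors $x_0,\ldots,x_m$, define
\[
V(x_0,\ldots,x_m):=\sum_{0\leq i<j\leq m}\frac{1-F_{x_j}(x_i)}{(j-i)^2}.
\]

\begin{lemma}\label{mixedlemma}
Let $V=V(x_0,\ldots,x_m)$, $L=\log(m+2)$ and $\sum_kc_k^2\leq1$. Then
\[
\E\Big\|\sum_{k=1}^m\xi_k(F_{x_k}-F_{x_{k-1}})\Big\|+\E\Big\|\sum_{k=0}^m\xi_kc_kF_{x_k}\Big\|\leq C(1+V)(m+1)^\kappa L^{2J}.
\]
\end{lemma}
\begin{proof}
We use induction on $J$. For $J=0$, the sequence $x_k=\pm1$ changes sign at most $V/2$ times, and the claim is clear. Let $X=L_a(Y)$, where $a=p_1$ and the lemma holds in $Y$. With $q=\max\{p_2,\ldots,p_{J+1}\}$, the dual $Y'$ has type $q'$. By \eqref{kappa}, the exponent of $Y$ is at most $\kappa$, and
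\begin{equation}\label{exponents}
\frac1{q'}\leq\frac1{a'}+\kappa.
\end{equation}

For $y,z\in Y$, put $Dy=\|y\|^{a-1}F_y$, $D0=0$, and $B(y,z)=\frac1a\|y\|^a+\frac1{a'}\|z\|^a-(Dz)(y)$. The peak functional of a unit vector $x\in X$ is the function $w\mapsto Dx(w)$, so
\begin{equation}\label{integralB}
1-F_{x_j}(x_i)=\int_0^1B(x_i(w),x_j(w))\,dw.
\end{equation}
For $u,v\geq0$ one has $\frac1au^a+\frac1{a'}v^a-v^{a-1}u\geq c(u^{a/2}-v^{a/2})^2$. Indeed, both sides are homogeneous of degree $a$ and vanish only for $u=v$, to exactly second order when $u=v>0$. With $u=\|y\|$ and $v=\|z\|$, it follows that
\begin{equation}\label{splitB}
B(y,z)\geq c(u^{a/2}-v^{a/2})^2+v^{a-1}u\big(1-F_z(y/u)\big),
\end{equation}
where the last term is zero if $uv=0$.

Fix $w$ and write $y_k=x_k(w)$ and $N_k=\|y_k\|$. For an interval $I\subset\{0,\ldots,m\}$, let
\[
U(I)=\sum_{i,j\in I,~i<j}\frac{B(y_i,y_j)}{(j-i)^2},\qquad U=U(\{0,\ldots,m\}).
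\]
We need a chaining bound of Rademacher--Menshov type. If $I'\subset I''\subset I$ are intervals with $|I''|\leq2|I'|$, then Jensen's inequality and \eqref{splitB} show that the means of $N_k^{a/2}$ over $I'$ and $I''$ differ by at most $CU(I)^{1/2}$. Every singleton in $I$ is joined to $I$ by at most $CL$ such inclusions. Hence
\begin{equation}\label{osc}
\max_{i,j\in I}|N_i^{a/2}-N_j^{a/2}|\leq C_1L\,U(I)^{1/2}.
\end{equation}

Going from left to right, partition $\{0,\ldots,m\}$ into intervals $I_1,\ldots,I_A$. Each $I_j$ is taken as long as possible subject to
\[
U(I_j)\leq(2C_1L)^{-2}M_j^a,
\]
where $M_j$ is the value of $N_k$ at its left endpoint. By \eqref{osc}, $cM_j\leq N_k\leq CM_j$ on $I_j$. For $j<A$, the displayed condition fails when the next point is added to $I_j$, and these enlarged intervals have no pair of points in common. Thus $\sum_{j<A}M_j^a\leq CL^2U$. Estimating $M_A$ by \eqref{osc}, we obtain
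\begin{equation}\label{sumM}
\sum_{j=1}^AM_j^a\leq C(N_0^a+L^2U).
\end{equation}

If $M_j=0$, all $y_k$ with $k\in I_j$ vanish. Otherwise \eqref{splitB} shows that the unit vectors $y_k/N_k$, $k\in I_j$, have $V\leq C$, and that
\[
\sum_{k-1,k\in I_j}(N_k^{a-1}-N_{k-1}^{a-1})^2\leq CM_j^{a-2}U(I_j)\leq CM_j^{2a-2}.
\]
For $k-1,k\in I_j$ we write
\[
Dy_k-Dy_{k-1}=N_{k-1}^{a-1}(F_{y_k}-F_{y_{k-1}})+(N_k^{a-1}-N_{k-1}^{a-1})F_{y_k}.
\]
The contraction principle and both parts of the induction hypothesis then give
\[
\E\Big\|\sum_{k-1,k\in I_j}\xi_k(Dy_k-Dy_{k-1})\Big\|+\E\Big\|\sum_{k\in I_j}\xi_kc_kDy_k\Big\|\leq CM_j^{a-1}|I_j|^\kappa L^{2J-2}.
\]
The increment $Dy_k-Dy_{k-1}$ that leads from $I_j$ to $I_{j+1}$ has norm at most $C(M_j^{a-1}+M_{j+1}^{a-1})$. We combine these independent pieces by \eqref{type}, and then use H\"older's inequality with \eqref{exponents}:
\begin{align*}
&\E\Big\|\sum_{k=1}^m\xi_k(Dy_k-Dy_{k-1})\Big\|+\E\Big\|\sum_{k=0}^m\xi_kc_kDy_k\Big\|\\
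&\quad\leq CL^{2J-2}\Big(\sum_j\big(M_j^{a-1}|I_j|^\kappa\big)^{q'}\Big)^{\frac1{q'}}\leq CL^{2J-2}\Big(\sum_jM_j^a\Big)^{\frac1{a'}}(m+1)^\kappa.
\end{align*}
Finally we insert \eqref{sumM}, pass to the moments of order $a'$, and integrate in $w$. We have $\int N_0^a\,dw=1$ and, by \eqref{integralB}, $\int U\,dw=V$. The resulting bound $CL^{2J-2}(1+L^2V)^{1/a'}(m+1)^\kappa$ completes the induction.
\end{proof}

\begin{theorem}\label{mixedthm}
Let $X=L_{p_1}(\cdots L_{p_J})$ with $J\geq1$ and $1<p_i<\infty$. For every compact $K$ and all $1\leq m\leq n$, Algorithm \ref{CGA} satisfies
\[
\|f-f_n\|\leq C(\alpha^*_{n,1}\cdots\alpha^*_{n,m})^{-\frac1m}\,m^\kappa\log^{2J+1}(m+1)\,\|f\|_\LK\,\varepsilon_m(\co(K)).
\]
Conversely, for every $\beta\geq1$ there are $K\in\mathcal{K}_\beta$ and $f\in K$ such that the unique realization with $\alpha_n\equiv1$ satisfies
\[
\|f-f_n\|\geq cn^{\kappa-\beta}\geq cn^\kappa\varepsilon_n(\co(K)),\qquad n\geq1.
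\]
\end{theorem}
\begin{proof}
We may assume $r_n\neq0$ and $\|f\|_\LK<\infty$. Let $k_1<\cdots<k_m$ be the indices of the $m$ largest thresholds among $\alpha_1,\ldots,\alpha_n$, and put $k_{m+1}=n+1$. For $0\leq i\leq m$ write $r_{k_{i+1}-1}=R_ix_i$ with $\|x_i\|=1$ and $R_i>0$. Define
\[
G_i=\frac{R_m}{R_{i-1}}(F_{x_{i-1}}-F_{x_i}),\qquad1\leq i\leq m.
\]
Since $F_{x_i}$ vanishes on $g_{k_1},\ldots,g_{k_i}$, the matrix $(G_i(g_{k_j}))$ is triangular. By \eqref{orth}, its diagonal entries have modulus at least $\alpha_{k_i}R_m/\|f\|_\LK$, and $R_m=\|f-f_n\|$. In view of Lemma \ref{detlemma}, it remains to prove
\begin{equation}\label{gaussG}
\E\Big\|\sum_{i=1}^m\xi_iG_i\Big\|\leq Cm^\kappa\log^{2J+1}(m+1).
\end{equation}

For $i<j$, \eqref{orth} gives
\[
1-F_{x_j}(x_i)=1-\frac{R_j}{R_i}\leq\sum_{i<k\leq j}\ln\frac{R_{k-1}}{R_k}.
\]
For $l\geq0$, consider the interval $I_l=\{1\leq i\leq m:e^l\leq R_{i-1}/R_m<e^{l+1}\}$ and the vectors $x_{i-1}$, $i\in I_l$. Along this family the logarithms above add up to at most one, and each of them occurs in at most $d$ pairs with $j-i=d$. So the family has $V\leq\sum_{d=1}^m1/d$. Lemma \ref{mixedlemma} covers all differences $F_{x_{i-1}}-F_{x_i}$ with $i\in I_l$ except the last, whose norm is at most $2$. By the contraction principle,
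\[
\E\Big\|\sum_{i\in I_l}\xi_iG_i\Big\|\leq Ce^{-l}m^\kappa\log^{2J+1}(m+1).
\]
Summing over $l$ proves \eqref{gaussG}.

For the converse, let $(a,b)=(p_i,p_j)$ attain the maximum in \eqref{kappa} if $\kappa>0$, and let $a=b=2$ if $\kappa=0$. We claim that $X$ contains $L_a(L_b)$ isometrically. If $\kappa>0$ and $j\leq J$, take the functions that depend only on the $i$-th and $j$-th variables. In the other cases use the isometric embedding of $L_2$ into $L_{p_J}$ by Gaussian variables, together with $L_{p_J}(L_{p_J})\cong L_{p_J}$ when $i=J$. If $K$ and $f$ lie in a subspace of $X$, the algorithm runs in $X$ as it does in that subspace, and the entropy numbers do not increase. Theorem \ref{lowerthm}(3) now gives the lower bound.
\end{proof}

Let $s$ and $q$ be the smallest and the largest entries of $(p_1,\ldots,p_J,2)$. If $s$ occurs before $q$ in this list, then $\kappa=\frac1s-\frac1q$ and $X$ contains $L_s(L_q)$. In that case Corollary \ref{Lorentzcor} holds in $X$ with the same proof, and no logarithm is lost. Otherwise $\kappa<\frac1s-\frac1q$. For $q>2$, the spaces $L_2(L_q)$ and $L_q(L_2)$ both have $s=2$ and $\delta_{X,n}\asymp n^{1/2-1/q}$, yet their exponents are $\frac12-\frac1q$ and $0$. Thus these two invariants determine the worst rate over the class of spaces that share them, but not the rate in an individual space.

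\section{Concluding Remarks}
We have shown that the factor $\delta_{X,n}n^{1/s-1/2}$ in the entropy estimate of \cite{Li2024} is attained for every $s\in(1,2]$ and every growth rate $\delta_{X,n}\asymp n^\nu$ with $0\leq\nu<\frac12$. For algebraic entropy rates $\beta>\frac12+\nu$, the optimal substitute for the geometric mean of the thresholds is a Lorentz norm.

Our lower bounds use specially constructed dictionaries, and they do not decide the rate of the CGA for a given family such as $\texttt{ReLU}_m$. The power of the logarithm in Theorem \ref{mixedthm} has not been optimized, and for $J=1$ and $p_1>2$ the reader should consult \cite{Sobolev2026}. We do not know whether a logarithm is needed at all when $0<\kappa<\frac1s-\frac1q$.

\end{document}
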